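# Beyond the root-n regime of the augmented IPW estimator: the exact minimax exponent for linear outcomes, Gaussian covariates and an arbitrary propensity score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Mukherjee, Sen and Sur showed, in a Gaussian linear–logistic model, that the cross-fit augmented inverse propensity weighted estimator of the average treatment effect is $\sqrt n$-consistent when $p/n\to\kappa<1/6$, with a constant variance inflation. Their estimator is centered by the outcome model alone. We determine how accurate any such procedure can be in higher dimensions.

We assume standard Gaussian covariates, linear outcomes with bounded coefficient norms, and Gaussian noise. The propensity score is arbitrary with known mean $\varrho$. Let $\chi$ be $p/n$ times the odds of the more common treatment. If $\liminf\chi>1$, the minimax mean squared error is
$$n^{-1}\chi^{(1+o(1))\log n/\log(\chi\log n)}.$$
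For $\varrho=1/2$ and $p/n\to\kappa>1$, the unavoidable inflation is thus $\kappa^{(1+o(1))\log n/\log\log n}$. For $p\sim n(\log n)^s$, the risk is $n^{-1/(1+s)+o(1)}$. The lower bound already holds for propensity scores uniformly close to a constant. Its proof is a leave-one-out expansion that shows the relative entropy between two high-dimensional mixtures tends to zero.

## 1. Introduction

Observational studies often adjust for about as many covariates as they have units, in the hope of leaving no confounder unmeasured. Without sparsity, neither the outcome regression (OR) nor the propensity score (PS) can then be learned consistently. The average treatment effect (ATE) may still be estimable, and this paper asks how well.

Formally, we observe $n$ independent copies of $(y,A,x)$, where $y$ is a real outcome, $A$ a binary treatment and $x\in\mathbb R^p$. Under the usual identification conditions, the ATE is
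$$\Delta=\mathbb E[\mathbb E(y\mid A=1,x)-\mathbb E(y\mid A=0,x)].$$

Jiang, Mukherjee, Sen and Sur [10] studied the three-split augmented inverse propensity weighted (AIPW) estimator with Gaussian covariates, a linear OR, a logistic PS and $p/n\to\kappa$. They proved a central limit theorem at the $\sqrt n$ scale, with an inflated variance.

Two features of their analysis lead to our question. First, their error representation [10, Lemma A.1] shows that the estimator is centered because least squares is conditionally unbiased. This holds whatever the true PS is. Second, least squares must exist in each arm of each fold, which forces $\kappa<1/6$ [10, Theorem 3.1].

They ask in [10, Section 6(vi)] what could be gained from knowing the covariate law. We give the statistician this knowledge, drop the PS model, and determine how fast the best possible accuracy deteriorates as the dimension grows.

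### 1.1. Our contributions

All statements concern the model of Section 2: standard Gaussian covariates, bounded linear outcome coefficients, Gaussian noise and a known treated share.

1. We find the logarithm of the minimax inflation factor, including its leading constant, for every sequence $p(n)$ with $\liminf\chi>1$. When $p/n$ converges, the inflation grows faster than every power of $\log n$ and more slowly than every power of $n$.
2. The constant does not depend on overlap, signal strength or noise level. The lower bound uses almost randomized experiments, while the upper bound needs no overlap condition.
3. We give a method for comparing two mixtures of multi-index models whose hidden subspace has growing dimension. It applies when both mixtures are easily distinguished from pure noise, where the usual second moment comparison with noise fails.

**Organization.** Section 2 gives the model and earlier work, Section 3 the results, Section 4 the main ideas and Section 5 open questions. Complete proofs are in the appendices.

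### 1.2. Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_q$ for $L^q$ norms. Constants $C,c>0$ may depend on all fixed parameters, but not on $n$. The symbol $\tilde O(a_n)$ means $O(a_n(\log n)^C)$. Inequalities are asserted for large $n$.

## 2. Setup

We rescale the covariates of [10] by $\sqrt n$ and assume
$$x\sim\mathcal N(0,I_p),\qquad A\mid x\sim\mathrm{Ber}(\pi(x)),\qquad y=\alpha^{(A)}+x^\top\beta^{(A)}+\sigma^{(A)}\epsilon. \tag{2.1}$$
Here $\epsilon$ is an independent standard normal variable and $\sigma^{(0)},\sigma^{(1)}>0$ are fixed. The target is $\Delta=\alpha^{(1)}-\alpha^{(0)}$.

Fix $\varrho\in(0,1)$, $\eta\in(0,1]$ and $\gamma>0$. Let $\mathcal P_n$ contain all laws (2.1) with measurable $\pi:\mathbb R^p\to[0,1]$ and
$$\mathbb E\pi(x)=\varrho,\qquad \|\pi-\varrho\|_\infty\le\eta,\qquad (\alpha^{(a)})^2+|\beta^{(a)}|^2\le\gamma^2\quad(a=0,1).$$
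The choice $\eta=1$ imposes no overlap condition. With $\varrho=1/2$, $\eta=1$ and $\gamma$ large, the class contains the model of [10]. Define
$$\mathfrak R_n=\inf_{\hat\Delta}\sup_{\mathcal P_n}\mathbb E(\hat\Delta-\Delta)^2 .$$
After relabeling the arms we may assume $\varrho\le1/2$. Put
$$\omega=\frac{1-\varrho}{\varrho},\qquad \chi=\frac{\omega p}{n},\qquad k_n=\frac{\log n}{\log\chi+\log\log n}.$$

### 2.1. Background

**ATE estimation with proportionally many covariates.** Yadlowsky [16] and Jiang et al. [10] obtain the $\sqrt n$ rate when least squares is available. Beyond that range, Celentano and Wainwright [3] construct a consistent estimator under a generalized linear PS. They note that they know of no consistent estimator that avoids estimating the PS. Chen, Liu and Mukherjee [6] obtain $\sqrt n$-consistency at every finite $\kappa$, for Gaussian covariates with known covariance and generalized linear models for both nuisances.

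**Higher-order U-statistics.** Our estimator is built from U-statistics of the kind used in higher-order influence functions [13]. Chang and Kuchibhotla [4] analyze related estimators of precision matrix functionals when $p/n$ is small.

The closest work is that of Kong and Valiant [11]. They estimate unexplained variance under an unknown covariance when $p>n$, using polynomial approximation, and give lower bounds for fixed accuracy. Their degree-$k$ error bound contains a factor $k^{O(k)}$. At the degree relevant here, $k\asymp\log n/\log\log n$, that factor is a power of $n$.

**What is different here.** The covariate law is known, so the only unknown covariance is the one created by selection into treatment. This covariance lies within bounded Frobenius distance of the identity, which is the source of the term $\log\log n$ in $k_n$. We know of no published result that determines the exponent in this model.

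## 3. Main Results

**Theorem 3.1.** *Fix $\varrho,\eta,\gamma,\sigma^{(0)},\sigma^{(1)}$, and let $p=p(n)$ satisfy $\liminf\chi>1$. Then*
$$\log(n\mathfrak R_n)=(1+o(1))\,\frac{\log\chi}{\log\chi+\log\log n}\,\log n .$$

In the balanced case $\varrho=1/2$ of [10], this reads as follows.

| Dimension | Minimax mean squared error |
|---|---|
| $p/n\to\kappa>1$ | $n^{-1}\exp\{(\log\kappa+o(1))\log n/\log\log n\}$ |
| $p\sim n(\log n)^s$, $s>0$ | $n^{-1/(1+s)+o(1)}$ |
| $\log(p/n)/\log\log n\to\infty$ | $n^{o(1)}$ |

Theorem 3.1 follows from two results under the condition
$$1+c\le\chi\le(\log n)^s\quad\text{for some fixed }c,s>0. \tag{3.1}$$

**Theorem 3.2 (Lower bound).** *Assume (3.1) and fix $\delta\in(0,1/10)$. There are two priors on $\mathcal P_n$ with the following properties.*

1. *The ATE equals $0$ under the first prior and a constant $\Delta_1$ under the second, where $n\Delta_1^2\ge\chi^{(1-8\delta)k_n}$.*
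2. *The relative entropy of the law of the sample under the second prior, with respect to its law under the first, tends to zero.*
3. *On the supports of both priors, $\|\pi-\varrho\|_\infty$ and the norms of the outcome coefficients tend to zero uniformly.*

Every estimator therefore errs by at least $|\Delta_1|/2$ with probability at least $1/2-o(1)$, somewhere in $\mathcal P_n$. In particular, for $\varrho=1/2$ and $\kappa>1$, no choice of nuisance estimators or cross-fitting scheme gives a $\sqrt n$ limit theorem that is valid for all sequences of propensity scores.

**Theorem 3.3 (Upper bound).** *Assume (3.1) and fix $\delta>0$. For large $n$ there is an estimator with*
$$\sup_{\mathcal P_n}n\,\mathbb E(\hat\Delta-\Delta)^2\le\chi^{(1+\delta)k_n}.$$

The boundary $\chi=1$ is the natural one: Remark B.3 notes that the risk is $O(1/n)$ when $\chi$ tends to a limit in $(0,1)$.

*Proof of Theorem 3.1.* Passing to subsequences, we may assume that $\log\chi/\log\log n$ converges in $[0,\infty]$. If the limit is finite, apply Theorems 3.2 and 3.3 and let $\delta\to0$.

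If it is infinite, we must show $\mathfrak R_n=n^{o(1)}$. The zero estimator gives $\mathfrak R_n\le4\gamma^2$. Appending independent Gaussian coordinates shows that $\mathfrak R_n$ is nondecreasing in $p$. Comparison with dimension $\lfloor n(\log n)^s\rfloor$ then gives $\mathfrak R_n\ge n^{-1/(1+s)-o(1)}$ for every $s$. ∎

## 4. Proof Outline

Let $z=(1,x^\top)^\top$ and $e=(1,0,\dots,0)^\top$. The treated intercept is
$$\alpha^{(1)}=e^\top(I+B)^{-1}v,\qquad I+B=\mathbb E[zz^\top\mid A=1],\qquad v=\mathbb E[yz\mid A=1].$$

**Self-avoiding paths.** The moment $e^\top B^kv$ has an unbiased estimator that sums over paths of distinct observations. As in [9], only nearly identical paths matter for its variance. The cost of degree $k$ is about $\chi^k/n$.

**Superlinear convergence.** Since $\|B\|_F=O(1)$, the $k$th largest eigenvalue modulus of $B$ is $O(k^{-1/2})$. About $k$ moments therefore determine the intercept to within $k^{-k/2}$. The same mechanism makes conjugate gradients converge superlinearly for compact perturbations of the identity [15]. Balancing $\chi^k/n$ against $k^{-k}$ gives $k\approx k_n$.

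**A hidden subspace with matched moments.** The lower bound hides about $k_n$ distinct eigenvalues in a random subspace, and arranges that the first $k_n$ or so moments vanish while the intercept does not. Moment matching follows [12], and hidden directions follow [8]. A duality argument, similar to one in [7], gives a nearly constant PS under which the treated sample has Gaussian low-order moments.

**Leave one out.** Known free energy formulas for index models [1, 2] have error $o(n)$, whereas we need error $o(1)$. We combine integration by parts on the orthogonal group, as in [5], with the cavity method [14]. This gives a recursion for overlaps between posterior draws. Each step either gains a negative power of $n$ or replaces an overlap $R$ by $BRB$ with coefficient at most about $1/\chi$. The second kind of step produces the sharp constant.

## 5. Discussions and Open Questions

(i) *Finer asymptotics.* Theorem 3.1 determines $\log(n\mathfrak R_n)$ to first order. It does not determine $\mathfrak R_n$ up to a constant, and it does not cover $\chi\to1$.

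(ii) *Computation.* Our estimator uses U-statistics of growing order and a nonconvex fit. We do not claim that it can be computed in polynomial time.

(iii) *Knowledge of the design.* The upper bound uses the covariate law and $\varrho$. The lower bound holds in every larger model, but need not remain sharp there.

(iv) *The value of a PS model.* A generalized linear PS permits the $\sqrt n$ rate at every finite $\kappa$ [6]. Our hard propensity scores depend on $O(\log n/\log\log n)$ directions. The exact risk for intermediate numbers of directions is not determined here.

## References

1. B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris and L. Zdeborová. The committee machine: computational to statistical gaps in learning a two-layers neural network. *NeurIPS*, 2018.
2. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116, 2019.
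3. M. Celentano and M. J. Wainwright. Challenges of the inconsistency regime: novel debiasing methods for missing data models. arXiv:2309.01362.
4. W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
5. S. Chatterjee. Rigorous solution of strongly coupled SO(N) lattice gauge theory in the large N limit. *Comm. Math. Phys.* 366, 2019.
6. X. Chen, L. Liu and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
7. I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.
8. I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
9. S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.
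10. K. Jiang, R. Mukherjee, S. Sen and P. Sur. A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.
11. W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.
12. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
13. J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.
14. M. Talagrand. *Mean Field Models for Spin Glasses*, Volume I. Springer, 2011.
15. R. Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.* 17, 1980.
16. S. Yadlowsky. Explaining practical differences between treatment effect estimators with high dimensional asymptotics. arXiv:2203.12538.

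## Appendix A. Proof of Theorem 3.2

Rescale $y$ so that $\sigma^{(1)}=1$, and set the control coefficients to zero. Control outcomes are then uninformative, so an observation reduces to $(x,Y)$ with $Y=(A,Ay)$.

### A.1. The construction

Put
$$\varepsilon=n^{-\delta},\quad K=\lceil6/\delta\rceil,\quad m=\lfloor(1-5\delta)k_n\rfloor,\quad r=\chi^{(1-\delta)/2},\quad \zeta=n^{-1/2}\chi^{(1-2\delta)m/2}.$$
By (3.1), $m\asymp\log n/\log\log n$ and $1\le r=\tilde O(1)$. For $1\le j\le m$ let
$$\lambda_j=\frac{j}{m^{3/2}\log m},\qquad u_j=\frac{\zeta\sqrt m}{\varepsilon\prod_{i\ne j}(\lambda_j-\lambda_i)}.$$
We use three hypotheses, indexed by $\tau\in\{-1,0,1\}$. On $\mathbb R^m\times\mathbb R^m$ define
$$B=\operatorname{diag}(\lambda,\lambda),\quad \mu=(\varepsilon m^{-1/2}\mathbf 1,0),\quad v_{\pm1}=(\pm u,0),\quad v_0=(0,u),$$
$$\theta_\tau=(I+B)^{-1}v_\tau,\qquad \alpha_\tau=-\mu^\top\theta_\tau .$$

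Since $(j-1)!(m-j)!\ge2^{-m}(m-1)!$, the product in $u_j$ has modulus at least $m^{-m/2-o(m)}$. Hence
$$|u|\le n^{-1/2+\delta+o(1)}(\chi\log n)^{m/2}\le n^{-3\delta/2+o(1)}.$$
It follows that $|\mu|,|v_\tau|,|\theta_\tau|,|\alpha_\tau|\le\varepsilon$. Also $\|B\|_F\to0$. The numbers $v_\tau^\top B^kv_\tau$ and $\varsigma=\theta_\tau^\top v_\tau$ do not depend on $\tau$, whereas $\mu^\top B^kv_\tau=\tau\,\mu^\top B^kv_1$.

For a function $F$, the number $\mu^\top F(B)v_1$ is $\zeta$ times the divided difference of $F$ at $\lambda_1,\dots,\lambda_m$. Taking $F(w)=(1+w)^{-1}$ gives $|\alpha_1|=\zeta/\prod_j(1+\lambda_j)=\zeta e^{-o(m)}$. Thus
$$\alpha_0=0,\qquad n\alpha_1^2\ge\chi^{(1-8\delta)k_n}. \tag{A.1}$$
The divided difference of $w^k$ equals $(2\pi i)^{-1}\oint_{|w|=r}w^k\prod_j(w-\lambda_j)^{-1}dw$. With $\zeta_0=\zeta r(r-\lambda_m)^{-m}$, this gives
$$|\mu^\top B^kv_1|\le\zeta_0r^k\quad(k\ge0),\qquad n\zeta_0^2=\chi^{-(\delta+o(1))m}. \tag{A.2}$$

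**Lemma A.1.** *There is a smooth $f:\mathbb R^{2m}\to\mathbb R$, invariant under negation of the last $m$ coordinates, with $\|f\|_\infty+\|\nabla f\|_\infty\to0$, such that $(1+f)\,d\mathcal N(0,I)$ and $\mathcal N(\mu,I+B)$ have the same moments of degree at most $2K$.*

In particular, $f$ has Gaussian mean zero. Under hypothesis $\tau$, draw a uniform $p\times2m$ matrix $U$ with orthonormal columns and set
$$\pi(x)=\varrho\{1+f(U^\top x)\},\qquad \alpha^{(1)}=\alpha_\tau,\qquad \beta^{(1)}=U\theta_\tau .$$
These laws belong to $\mathcal P_n$. Hypotheses $0$ and $1$ satisfy parts 1 and 3 of the theorem, so it remains to prove part 2. Let $P_\tau$ be the mixture law of the observations.

Let $Q$ be the law of one observation when $\pi\equiv\varrho$ and all outcome coefficients vanish. Given $U$, one observation has $Q$-density
$$\ell_\tau(g,Y)=\{1+Sf(g)\}\exp\{A(yh-h^2/2)\},$$
where
$$g=U^\top x,\qquad h=\alpha_\tau+\theta_\tau^\top g,\qquad S=\frac{A-\varrho}{1-\varrho}.$$
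Note that $\mathbb E_QS=0$ and $\mathbb E_QS^2=1/\omega$. For each fixed $q$, Gaussian integration gives, in $L^q(Q)$,
$$\|\ell_\tau\|_q+\|1/\ell_\tau\|_q+\|\nabla_g\ell_\tau\|_q\le C,\qquad \|\ell_\tau-1-Sf\|_q\le C\varepsilon. \tag{A.3}$$

### A.2. Two lemmas and the proof of the theorem

Let the data come from $P_\tau$, and condition on the first $t\le n$ observations. A *replica* is a draw of $U$ from the posterior computed under hypothesis $\tau$ (a matched replica) or under hypothesis $0$ (a null replica). Replicas are conditionally independent. We write $\nu_t$ for expectation over the data and the replicas.

For a replica $U^a$, put $g^a=(U^a)^\top x$, and let $v^a$ and $\ell^a=\ell(g^a,Y)$ be the vector and density of its hypothesis. The *overlap* of two distinct replicas is $R^{ab}=(U^a)^\top U^b$.

Let $\bar\ell_\tau$ and $\bar\ell_0$ be the posterior means of $\ell^a$ for a matched and a null replica. They are the predictive densities of the next observation under $P_\tau$ and $P_0$. By Jensen's inequality and (A.3), they and their reciprocals are bounded in each $L^q(Q)$, uniformly in the data. Define
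$$D_t(\tau)=\mathbb E_{P_\tau}\mathbb E_Q(\bar\ell_\tau-\bar\ell_0)^2 .$$

A *word* is a formal expression of one of the forms
$$w^\top B^{k_0}R^{a_0a_1}B^{k_1}\cdots R^{a_{j-1}a_j}B^{k_j}w',\qquad \operatorname{tr}\big(B^{k_0}R^{a_0a_1}\cdots R^{a_{j-1}a_0}B^{k_j}\big),$$
where $j\ge0$, $w\in\{\mu,v^{a_0}\}$ and $w'\in\{\mu,v^{a_j}\}$. A *monomial* $M$ is $\varepsilon^i$ times a product of words, for an integer $i\ge0$. Its *order* is $i$ plus the number of vectors and overlaps it contains. Its *length* is the total exponent of $B$. The *mass* of a combination $\sum c_MM$ is $\sum|c_M|\,r^{\mathrm{length}(M)}$.

**Lemma A.2.** *Uniformly in $t\le n$, in $\tau$, and in the kinds of the replicas:*

1. *$\nu_t(\|R^{12}\|>C\varepsilon)\le3e^{-n\varepsilon^2}$;*
2. *$\mathbb E_{P_\tau}\mathbb E_Q(\bar\ell-1)^{2K}=\tilde O(\varepsilon^K)$ for $\bar\ell\in\{\bar\ell_\tau,\bar\ell_0\}$.*

**Lemma A.3.** *Uniformly in $t\le n$,*
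$$D_t(\tau)=\sum_Mc_MM+\tilde O(n^{-3}).$$
*The sum is finite, has mass $\tilde O(1)$, and runs over monomials with no overlaps and at most $C$ words. The formal sum, including its coefficients, is the same for all three values of $\tau$.*

*Proof of Theorem 3.2.* Clearly $D_t(0)=0$. The map $y\mapsto-y$ exchanges $P_1$ and $P_{-1}$ and preserves $Q$. It also preserves $P_0$, as one sees by negating the last $m$ columns of $U$. Hence $D_t(1)=D_t(-1)$, and
$$D_t(1)=\tfrac12\{D_t(1)+D_t(-1)\}-D_t(0).$$

Insert Lemma A.3 on the right. Among words without overlaps, only $\mu^\top B^kv^a$ with $a$ matched depends on $\tau$, and it is proportional to $\tau$. Monomials with fewer than two such words therefore cancel. In each remaining monomial, bound two such words by (A.2) and every other word by $2m$. This gives
$$D_t(1)\le\tilde O(\zeta_0^2+n^{-3}).$$

By the chain rule, and since relative entropy is at most the chi-squared divergence,
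$$\mathrm{KL}(P_1\|P_0)\le\sum_{t<n}\mathbb E_{P_1}\mathbb E_Q\frac{(\bar\ell_1-\bar\ell_0)^2}{\bar\ell_0}\le\sum_{t<n}\{2D_t(1)+\tilde O(n^{-3})\}.$$
The last step treats the event $\bar\ell_0<1/2$ by Cauchy–Schwarz and part 2 of Lemma A.2. By (A.2), $n\zeta_0^2$ decays faster than every power of $1/\log n$. So the right side tends to zero. ∎

### A.3. Proof of Lemma A.1

Let $\rho$ be the density of $\mathcal N(2\mu,I+4B)$ with respect to $\mathcal N(0,I)$. Then
$$\mathbb E\rho^2=\det(I-16B^2)^{-1/2}\exp\{4\mu^\top(I-4B)^{-1}\mu\}\to1 .$$
Gaussian hypercontractivity states that $\|P\|_4\le3^{d/2}\|P\|_2$ for polynomials of degree $d$, in any dimension. With Hölder's inequality this gives $\|P\|_2\le3^d\|P\|_1$. So the functional $P\mapsto\mathbb E[(\rho-1)P]$, on polynomials of degree at most $2K$, has norm $o(1)$ with respect to $L^1$.

By Hahn–Banach, this functional is represented by a function $f_0$ with $\|f_0\|_\infty\to0$. Since $\rho$ has the required symmetry, we may symmetrize $f_0$. Set $f(g)=\mathbb Ef_0(g/2+\sqrt3g'/2)$, with $g'$ standard normal. This smoothing gives $\|\nabla f\|_\infty\le\|f_0\|_\infty$ and multiplies the degree-$k$ Hermite component by $2^{-k}$. It sends $\rho$ to the density of $\mathcal N(\mu,I+B)$, which proves the claim. ∎

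### A.4. A Gaussian expansion

For $H\in L^2(\mathcal N(0,I))$ write $\hat H(\xi)=\mathbb EH(g+\xi)$. On $\hat H$, differentiation of $H$ acts as $\partial_\xi$, and multiplication by $g$ acts as $\xi+\partial_\xi$.

Let $g^1,\dots,g^k$ be jointly Gaussian with standard marginals and joint covariance $I+E$, where $E$ has off-diagonal blocks $R^{ab}$. If $\|E\|_F\le1/2$, then
$$\mathbb E\prod_aH^a(g^a)=\sum_{j\ge0}\frac1{j!}\Big(\sum_{a<b}\partial_{\xi^a}^\top R^{ab}\partial_{\xi^b}\Big)^j\prod_a\hat H^a(\xi^a)\Big|_{\xi=0}, \tag{A.4}$$
and the $j$th term is at most $\|E\|_F^j\prod_a\|H^a\|_2$ in modulus.

Indeed, the joint density relative to the standard Gaussian is square integrable and has transform $\exp(\xi^\top E\xi/2)$. The $j$th term is the inner product of $\prod_aH^a$ with its Hermite component of degree $2j$. That component has squared norm at most $\binom{2j}j4^{-j}\|E\|_F^{2j}$.

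### A.5. Proof of Lemma A.2

*Part 1.* Let $L_\tau$ be the density of the first $t$ observations under $P_\tau$, relative to $Q^t$. We have $\mathbb E_{P_\tau}L_\tau^{-1}=1$. By Cauchy–Schwarz in $U$,
$$\mathbb E_{P_\tau}(L_\tau/L_0)\le\{\mathbb E_Q(\ell_\tau^2/\ell_0)\}^t\le e^{Cn\varepsilon^2}.$$
By Markov's inequality, outside an event of probability $2e^{-n\varepsilon^2}$ we have $L_\tau/(L_{\tau'}L_{\tau''})\le e^{Cn\varepsilon^2}$ for all $\tau',\tau''\in\{\tau,0\}$. Hence, for $d>0$,
$$\nu_t(\|R^{12}\|>d)\le2e^{-n\varepsilon^2}+e^{Cn\varepsilon^2}\iint\mathbf 1\{\|R^{12}\|>d\}\,(\mathbb E_Q\ell^1\ell^2)^t\,dU^1dU^2 ,$$
where the integrals are with respect to the uniform law.

The function $\psi=f-\mu^\top g$ has no Hermite components of degree below two. Thus
$$|\mathbb E\psi(g^1)H(g^2)|\le\|R^{12}\|^2\|\psi\|_2\|H\|_2 .$$
Since $\|\psi\|_2\to0$, (A.3) gives $\mathbb E_Q\ell^1\ell^2\le1+C\varepsilon^2+o(1)\|R^{12}\|^2$.

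For independent uniform frames, spherical concentration and two $1/4$-nets give $\mathbb P(\|R^{12}\|>d)\le2\cdot81^{2m}e^{-pd^2/8}$. The double integral is therefore at most $\exp(Cn\varepsilon^2+Cm-pd^2/16)$. Take $d$ to be a large constant times $\varepsilon$.

*Part 2.* The quantity equals $\nu_t\mathbb E_Q\prod_{a=1}^{2K}(\ell^a-1)$. By part 1, (A.3) and Hölder's inequality, we may restrict to the event where all overlaps have norm at most $C\varepsilon$.

Apply (A.4) at fixed $Y$. The terms with $j\ge K$ contribute $\tilde O(\varepsilon^K)$. For $j<K$, expand the $j$th power. Each resulting term leaves at least $2K-2j$ replicas undifferentiated, and each such replica contributes $\hat\ell^a(0)-1$. This is $O(\varepsilon)$ in every $L^q$ by (A.3). So these terms are $\tilde O(\varepsilon^{2K-j})$. ∎

### A.6. Proof of Lemma A.3

**Step 1: averages over one observation.** Consider $\mathbb E_Q\prod_aH^a$ over a bounded number of replicas, where each $H^a$ is an entry of
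$$\ell^a,\qquad \ell^a-1,\qquad g^a\ell^a,\qquad \nabla\ell^a\qquad\text{or}\qquad g^a(\nabla\ell^a)^\top .$$
Expand the exponential in $\ell^a$ as $1+A\sum_{k\ge1}\mathrm{He}_k(y)h^k/k!$, where $\mathrm{He}_k$ are the Hermite polynomials, and keep $k<K$. By Taylor's theorem, this changes $\ell^a$ and $\nabla\ell^a$ by $O(\varepsilon^K)$ in every $L^q(Q)$.

Next apply (A.4) at fixed $Y$ and keep $j<K$. By part 1 of Lemma A.2, the total error has $\nu_t$-mean absolute value $\tilde O(\varepsilon^K)$.

The retained terms involve only moments of $1+f$ of degree at most $2K$. By Lemma A.1, they can be computed under $\mathcal N(\mu,I+B)$. Under that law, $h$ has mean zero, variance $\varsigma$, and covariance $v^a$ with $g$. We may therefore replace $\hat\ell^a(\xi)$ by
$$1+S(G-1)+A\,G\sum_{k=1}^{K-1}\mathrm{He}_k(y)\,[w^k]\,e^{w\xi^\top v^a+w^2\varsigma/2},\qquad G=e^{\mu^\top\xi+\xi^\top B\xi/2}, \tag{A.5}$$
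where $[w^k]$ extracts a coefficient. The intercept has disappeared, and the hypothesis enters only through $v^a$.

Derivatives of (A.5) at zero are sums of tensor products of $\mu$, $v^a$ and $B$. So the retained terms form a sum of at most $C$ contractions, each of bounded size, of the objects $\mu,v^a,B,I,R^{ab}$. Every index belongs to a definite replica, and only indices of the same replica are contracted. The coefficients are bounded and do not depend on $\tau$. We record each factor $\varsigma$ as $\varepsilon$ times a bounded coefficient.

None of these objects has more than two indices, so a contraction without free indices is a monomial. Now
$$D_t(\tau)=\nu_t\mathbb E_Q(\ell^1-\ell^2)(\ell^3-\ell^4),$$
with replicas $1,3$ matched and $2,4$ null. Hence $D_t(\tau)=\nu_t(F)+\tilde O(n^{-3})$, where $F$ is a combination of at most $C$ monomials of bounded size, with mass $\tilde O(1)$.

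**Step 2: integration by parts.** Let $\Omega$ range over the matrices $e_ie_j^\top-e_je_i^\top$, $1\le i<j\le p$. They satisfy $\sum_\Omega\Omega^2=-(p-1)I$ and
$$\sum_\Omega(w_1^\top\Omega w_2)(w_3^\top\Omega w_4)=(w_1^\top w_3)(w_2^\top w_4)-(w_1^\top w_4)(w_2^\top w_3). \tag{A.6}$$
Let $\partial_\Omega^a$ denote differentiation along the rotation of $U^a$ generated by $\Omega$. Let $\mathcal L^a$ be the likelihood of replica $a$. For a monomial $M$ with $j\ge1$ overlaps and order below $K$, invariance of the uniform law gives
$$\nu_t\sum_{a,\Omega}\big\{(\partial^a_\Omega)^2M+\partial_\Omega^a\log\mathcal L^a\;\partial_\Omega^aM\big\}=0. \tag{A.7}$$

The second derivatives sum to $-2j(p-1)M+\mathcal CM$. Here $\mathcal CM$ is a sum over replicas $a$ and ordered pairs of distinct overlap factors involving $a$. By (A.6), each summand is obtained from $M$ by the substitution
$$R^{ab}_{il}R^{ac}_{i'l'}\ \longmapsto\ \delta_{ii'}R^{bc}_{ll'}-R^{ab}_{i'l}R^{ac}_{il'},\qquad R^{bb}=I .$$
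This produces monomials of the same length, with at most two overlaps removed. We record $1/(p-1)$ as $\varepsilon^3$ times a bounded coefficient. Then every monomial of $\mathcal CM/(p-1)$ has higher order than $M$.

**Step 3: leaving one observation out.** By exchangeability, the second part of (A.7) is $t$ times the contribution of observation $t$. Given the first $t-1$ observations, this observation has $Q$-density $\bar\ell_\tau$. It reweights replica $c$ by $\ell^c/\bar\ell^c$, where $\bar\ell^c\in\{\bar\ell_\tau,\bar\ell_0\}$ is the predictive density for that replica. Using (A.6) again,
$$\nu_t(M)=\frac{\nu_t(\mathcal CM)}{2j(p-1)}+\frac t{p-1}\cdot\frac1{2j}\sum\nu_{t-1}\big(M[R^{ab}\to\Theta^{ab}]\big). \tag{A.8}$$
The sum runs over the $2j$ choices of an overlap factor and one of its ends $a$. Only that factor is replaced, by
$$\Theta^{ab}=\mathbb E_Q\Big[\Pi\,\big\{\nabla\ell^a(g^b)^\top-g^a(\nabla\ell^a)^\top R^{ab}\big\}\prod_{c\ne a}\ell^c\Big],\qquad \Pi=\frac{\bar\ell_\tau}{\prod_c\bar\ell^c}.$$
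The products run over the at most $2K$ replicas in the overlaps of $M$. For $t=0$ the sum in (A.8) is absent.

Replace $\Pi$ by its Taylor polynomial of degree $K-1$ in $(\bar\ell_\tau-1,\bar\ell_0-1)$, treating the two arguments as distinct formal variables. By part 2 of Lemma A.2, the moment bounds and Hölder's inequality, the mean absolute error in $\Theta^{ab}$ is $\tilde O(\varepsilon^{K/2})=\tilde O(n^{-3})$. Represent each factor $\bar\ell-1$ by $\ell^c-1$ for a new replica $c$, and apply Step 1.

We claim that the result has the form
$$\Theta^{ab}=\omega^{-1}BR^{ab}B+\text{at most $C$ contractions of bounded size and order at least two}. \tag{A.9}$$
The row and column indices belong to different replicas. So each contraction either joins them through an overlap or contains at least two vectors. A term of order at most one must then contain exactly one overlap, namely $R^{ab}$, and no $\mu$, $v^c$ or $\varsigma$.

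To compute such terms, set $\mu=v^c=\varsigma=0$ in (A.5), which leaves $1+S(e^{\xi^\top B\xi/2}-1)$. Original replicas other than $a,b$ contribute $1$. The nonconstant terms of $\Pi$ contribute $0$. What remains is
$$\mathbb E_Q[SB\,R^{ab}(I+SB)]-\mathbb E_Q[SB]\,R^{ab}=\omega^{-1}BR^{ab}B,$$
which proves (A.9).

**Step 4: iteration.** Start from $\nu_t(F)$. Discard monomials of order at least $K$, keep the other monomials that have no overlaps, and apply (A.8) and (A.9) to the rest. Each application produces terms of two kinds.

- The substitution $R^{ab}\mapsto\omega^{-1}BR^{ab}B$ preserves the order and the number of words, and lowers $t$ by one. Summed over the $2j$ choices, it multiplies the mass by at most
$$\frac{nr^2}{(p-1)\omega}=\frac p{p-1}\,\chi^{-\delta}\le1-c .$$
- All other terms have higher order and at most $C$ more words. Together they multiply the mass by at most $Cr^C=\tilde O(1)$.

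The procedure terminates, because each step lowers $t$ or raises the order. Every monomial produced has at most $C$ words.

Summing a geometric series, the total mass produced at a given order is at most $1/c$ times the mass entering that order. The entering mass is at most the mass of $F$ plus $\tilde O(1)$ times the mass at lower orders. Since $K$ is fixed, the total mass of all monomials ever produced is $\tilde O(1)$.

Finally, $r\ge1$, so the mass bounds the sum of the absolute coefficients. Because $\|B\|\le1$ and $\|R^{ab}\|\le1$, each use of (A.9) costs $\tilde O(n^{-3})$ per unit coefficient. By part 1 of Lemma A.2, each discarded monomial has mean $\tilde O(\varepsilon^K)$. The total error is therefore $\tilde O(n^{-3})$. No coefficient in the procedure depends on $\tau$. ∎

## Appendix B. Proof of Theorem 3.3

We estimate $\alpha^{(1)}$. The control arm is handled in the same way with $(\varrho,\omega)$ replaced by $(1-\varrho,1/\omega)$, and the bounds below remain valid with the original $\chi$.

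### B.1. Two lemmas and the proof of the theorem

Let $z=(1,x^\top)^\top$, with coordinates indexed from $0$. Put $Z=zz^\top-I$, $\vartheta=(\alpha^{(1)},\beta^{(1)})$ and
$$W=(A/\varrho-1)Z,\qquad V=Ayz/\varrho,\qquad B=\mathbb EW,\qquad v=\mathbb EV=(I+B)\vartheta .$$
Let $\mathbb U_j$ average a kernel over ordered $j$-tuples of distinct observations. For a polynomial $q(w)=\sum_kq_kw^k$, define
$$\Psi(q)=e^\top q(B)v,\qquad \hat\Psi(q)=\sum_kq_k\,\mathbb U_{k+1}[e^\top W_1\cdots W_kV_{k+1}].$$

**Lemma B.1.** *We have $\|B\|_F^2\le2\omega$, and the spectrum of $B$ lies in $\mathcal I=[-1+\varrho^2/32,\ \omega]$.*

**Lemma B.2.** *Fix $c>0$ and suppose $p\ge cn$. Let $\Gamma$ be a simple closed contour around $\mathcal I$, at distance at least $c$ from it. Suppose that $|w|^2\ge(1+c)\chi$ on $\Gamma$ and $\oint_\Gamma|dw|/|w|\le1/c$. If $\deg q\le(\log n)^2$, then uniformly on $\mathcal P_n$,*
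$$\|\hat\Psi(q)-\Psi(q)\|_2\le Cn^{-1/2}\sup_\Gamma|q| .$$

*Proof of Theorem 3.3.* Passing to subsequences, we may assume that $\chi\to\chi_\infty\in(1,\infty]$. We first find a fixed real polynomial $\phi$ and a contour as in Lemma B.2 such that
$$\phi(0)=0,\qquad\phi(-1)=1,\qquad\sup_\Gamma|\phi|^2\le\chi^{1+\delta},\qquad\sup_\Gamma|w|^2\le C\chi .$$

If $\chi_\infty=\infty$, take $\phi(w)=-w$ and the circle $|w|=2\sqrt\chi$.

Otherwise consider the set $\{|w|\le\sqrt{\chi_\infty}\}\cup[0,\omega]$, and the function equal to $-w$ on the disc and to $-\sqrt{\chi_\infty}$ on the rest. Mergelyan's theorem states that a function continuous on a compact set with connected complement, and holomorphic in its interior, is a uniform limit of polynomials. Take a close approximant, replace its coefficients by their real parts, and add a small affine correction to fix the values at $0$ and $-1$. Let $\Gamma$ bound a sufficiently small neighborhood of the set.

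Now let $k=\lceil(1+\delta)k_n\rceil$ and $J=\lceil k/\log k\rceil$. Then $J=o(k)$ and $\log J\sim\log\log n$. Put
$$Q_0(w)=\frac{1-\phi(w)^k}{1+w},\qquad Q_j(w)=\phi(w)^kw^{j-1}\quad(1\le j\le2J).$$
Consider the compact set of pairs $(B',\vartheta')$ where $B'$ is symmetric and satisfies the conclusions of Lemma B.1, and $|\vartheta'|\le\gamma$. Write $\Psi'(q)=e^\top q(B')(I+B')\vartheta'$. Choose a measurable minimizer of
$$\sum_{j=0}^{2J}|\Psi'(Q_j)-\hat\Psi(Q_j)|,$$
and set $\hat\alpha=e^\top\vartheta'$. The true pair is feasible, so Lemma B.2 gives
$$\Big\|\sum_j|\Psi'(Q_j)-\Psi(Q_j)|\Big\|_2^2\le n^{-1}\chi^{(1+\delta+o(1))k}. \tag{B.1}$$

Let $\lambda_1,\dots,\lambda_{2J}$ consist of the $J$ eigenvalues of largest modulus of each of $B$ and $B'$. Define
$$P(w)=\prod_{i=1}^{2J}\frac{\lambda_i-w}{\lambda_i+1},\qquad q(w)=\frac{1-\phi(w)^kP(w)}{1+w}.$$
Since $P(-1)=1$, the function $q=Q_0+\phi^k(1-P)/(1+w)$ is a linear combination of the $Q_j$. Its coefficients are at most $C^J$ in modulus.

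The polynomial $P$ vanishes at the listed eigenvalues. All other eigenvalues of $B$ have modulus at most $\sqrt{2\omega/J}$, and $|\phi(\lambda)|\le C|\lambda|$ on $\mathcal I$. Therefore
$$|e^\top\vartheta-\Psi(q)|=|e^\top\phi(B)^kP(B)\vartheta|\le C^kJ^{-k/2}.$$
The same bound holds for $(B',\vartheta')$. By the choice of $k$, we have $C^{2k}J^{-k}\le n^{-1}\chi^k$. The triangle inequality and (B.1) now give
$$n\,\mathbb E(\hat\alpha-\alpha^{(1)})^2\le\chi^{\{(1+\delta)^2+o(1)\}k_n}.$$
Since $\delta$ is arbitrary, the theorem follows. ∎

**Remark B.3.** Suppose instead that $\chi\to\chi_\infty\in(0,1)$. Choose $d$ with $\max(\sqrt{\chi_\infty},1-\varrho^2/32)<d<1$, and let $\Gamma$ be the circle $|w-\omega|=\omega+d$. On and inside $\Gamma$, the polynomial $q(w)=\varrho\sum_{j\le(\log n)^2}\{\varrho(\omega-w)\}^j$ is within $1/n$ of $(1+w)^{-1}$. By Lemma B.2, $\hat\Psi(q)$ has mean squared error $O(1/n)$.

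### B.2. Proof of Lemma B.1

We have $B=\mathbb E[(\pi/\varrho-1)Z]$. Bessel's inequality for Hermite polynomials of degrees one and two gives
$$\|B\|_F^2\le2\operatorname{Var}(\pi)/\varrho^2\le2\omega .$$
Also $I+B=\mathbb E[\pi zz^\top]/\varrho\preceq I/\varrho$.

For a unit vector $u$, the variable $u^\top z\sim\mathcal N(u_0,1-u_0^2)$ has density at most one on $[-1/4,1/4]$. Thus $\mathbb P(|u^\top z|\le\varrho/4)\le\varrho/2$, and so $\mathbb E[\pi(u^\top z)^2]\ge\varrho^3/32$. ∎

### B.3. Proof of Lemma B.2

**Step 1: decomposition.** Write $\bar W=W-B$ and $\bar V=V-v$. For $w\in\Gamma$ let $G=(I-B/w)^{-1}$. By Lemma B.1, $\|G-I\|_F\le C$. Define
$$T=\bar V+w^{-1}\bar WGv,\qquad h_j=e^\top G\bar W_1G\bar W_2\cdots\bar W_{j-1}GT_j .$$
Expand each factor in $\hat\Psi(q)$ about its mean. The powers of $B$ between the centered factors are collected by $(w-B)^{-1}=\sum_iB^iw^{-i-1}$. This gives
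$$\hat\Psi(q)-\Psi(q)=\frac1{2\pi i}\oint_\Gamma q(w)\sum_{j=1}^{\deg q+1}w^{-j}\,\mathbb U_jh_j\,dw .$$
One checks the identity for $q=w^k$ on a large circle and then deforms the contour. By Minkowski's inequality, it suffices to show
$$\mathbb E|\mathbb U_jh_j|^2\le Cn^{-1}\chi^{j-1}\qquad\text{for }j\le(\log n)^2+1. \tag{B.2}$$

The kernel $h_j$ is centered in each argument. Writing $h_j^\sigma$ for the kernel with permuted arguments, we get
$$\mathbb E|\mathbb U_jh_j|^2=(1+o(1))\,n^{-j}\sum_{\sigma\in\mathscr S_j}\mathbb E\big[h_j\overline{h_j^\sigma}\big]. \tag{B.3}$$

**Step 2: moments of one observation.** Let $\varphi(x)\in L^2$ and $N=\mathbb E[\varphi Z]$. Write $\simeq$ for equality up to a tensor of Frobenius norm at most $C\|\varphi\|_2$. Then
$$\begin{aligned}
\mathbb E[\varphi z_az_c]&\simeq\mathbb E[\varphi]\,\delta_{ac},\\
\mathbb E[\varphi Z_{ab}z_c]&\simeq\delta_{ac}\mathbb E[\varphi z_b]+\delta_{bc}\mathbb E[\varphi z_a],\\
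\mathbb E[\varphi Z_{ab}Z_{cd}]&\simeq\mathbb E[\varphi](\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})+\delta_{ac}N_{bd}+\delta_{ad}N_{bc}+\delta_{bc}N_{ad}+\delta_{bd}N_{ac}.
\end{aligned}$$
For nonzero indices, these are the product formulas for Hermite polynomials. The remainders are tensors of Hermite coefficients of $\varphi$, which Bessel's inequality bounds. Entries with a zero index reduce to lower cases, since $z_0=1$, $Z_{00}=0$ and $Z_{0b}=x_b$.

Apply these formulas with $\varphi$ equal to the conditional expectation, given $x$, of each of
$$(A/\varrho-1)^2,\qquad (A/\varrho-1)Ay/\varrho,\qquad Ay^2/\varrho^2 .$$
All three have bounded $L^2$ norm, and the first has mean $\omega$. Centering, or contracting an index with a bounded vector, preserves the form of the formulas.

Consequently, for $X,X'\in\{\bar WGe,\bar W,T\}$, the tensor $\mathbb E[X\otimes\overline{X'}]$ is a sum of at most seven terms. Each term is a product of Kronecker deltas, each joining an index of $X$ to an index of $X'$, and a *core*: a tensor on the remaining indices with Frobenius norm at most $C$. Terms with two deltas have scalar core $\omega$. This already proves (B.2) for $j=1$.

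**Step 3: one diagram.** For $j\ge2$, view $h_j$ as a path with nodes $\bar W_1Ge,\bar W_2,\dots,\bar W_{j-1},T_j$ and with $j-1$ edges carrying $G$. Call it the upper path, and call the path of $\overline{h_j^\sigma}$ the lower path. A *diagram* consists of $\sigma$ and a choice of one term from Step 2 for each observation.

Following edges through the deltas splits them into strands, along which upper and lower edges alternate. Call an upper edge *good* if it lies on a closed strand of length two. Such a strand contributes $\|G\|_F^2=p\{1+O(p^{-1/2})\}$. Suppose that $l$ upper edges are bad. Apart from operator norms, whose product is at most $C^l$, the other strands contribute as follows.

- A longer closed strand contributes at most $p+1$, and contains at least two bad edges.
- A strand with both ends on one core has at least two edges, so it contains a bad edge. Contracting it multiplies the Frobenius norm of that core by at most $\sqrt{p+1}$.
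- The remaining strands join distinct cores. By repeated Cauchy–Schwarz, their contraction is at most the product of the Frobenius norms of the cores.

The bad edges cut the upper path into $l+1$ segments. An observation interior to a segment carries two deltas, and so has core $\omega$. At most $2l+2$ observations are not interior. The diagram is therefore bounded by
$$C^{l+1}(\omega p)^{j-1}p^{-l/2}.$$

**Step 4: counting diagrams.** Each segment occupies consecutive positions on the lower path, in one of two directions. Given $\sigma$ and the bad edges, the terms at interior observations are determined. So the number of diagrams with $l$ bad edges is at most
$$\binom{j-1}l(l+1)!\,2^{l+1}7^{2l+2}\le C(Cj)^l .$$
The sum in (B.3) is thus at most
$$C(\omega p)^{j-1}\sum_{l\ge0}(Cj/\sqrt p)^l\le C(\omega p)^{j-1}.$$
This proves (B.2). ∎
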